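# Minimax estimation of functional principal components from noisy discretized curves: sharp dependence on the eigenvalue, the eigengap and the noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a covariance eigenfunction from $n$ noisy curves of smoothness $\alpha$ recorded on a common grid of $p$ points. When the spectrum and the noise level are fixed, the minimax rate is known to be $n^{-1}+p^{-2\alpha}$. We determine the minimax risk when the index and size of the eigenvalue, the eigengap, the Hölder radius and the noise variance all vary, for every $\alpha>0$. The rate has four terms, due to sampling, discretization, denoising and a quadratic functional of the high frequencies. Our bounds match up to constants, except when the risk is itself only logarithmically small, where they match up to a logarithmic factor. The upper bound is attained by a higher-order estimator of a Schur complement. In some regimes this estimator is consistent while principal component analysis of histograms is inconsistent for every number of bins.

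## 1 Introduction

Functional principal component analysis (fPCA) summarizes a sample of curves by the eigenfunctions of their covariance operator. In practice the curves are measured with error on a grid. The accuracy of fPCA then depends on the number $n$ of curves, the grid size $p$, the noise variance $\sigma^2$, the smoothness of the process and its spectrum. This paper describes how these quantities act together.

Belhakem, Picard, Rivoirard and Roche (2025) considered processes with $E\{Z(t)-Z(s)\}^2\le L|t-s|^{2\alpha}$ and $\alpha\le1$. They proved a lower bound of order $n^{-1}+p^{-2\alpha}$ for the first eigenfunction, the rate found by Cai and Yuan (2011) for the mean. They also showed that fPCA of unsmoothed histograms attains it. Their upper bound contains the inverse squared eigengap and constants depending on $L$, $\sigma$ and the covariance kernel. They left open the influence of the spectrum on the rate, and the need for smoothing when $\alpha>1$.

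Bourarach, Picard, Rivoirard and Roche (2026) extended the rate to kernels of any Hölder smoothness, and showed that a condition on the eigengap is necessary. Their lower bound carries a relative inverse gap in front of $n^{-1}$, while their upper bound carries the absolute inverse squared gap in front of both terms. The two bounds thus match in $n$ and $p$, but not in the spectral parameters or in $\sigma$. Holzmann and Wilk (2026) treat the supremum norm on a common grid.

For random observation times, the theory of Hall, Müller and Wang (2006) was extended to growing indices by Zhou, Wei and Yao (2025) and Yan and Yao (2026). The latter obtain a two-term minimax rate under polynomial decay of the eigenvalues and of their gaps. The closest result to ours in form is Corollary 3.13 of Chang and Hu (2026), for random times and eigenvalues of fixed size. They estimate the energy outside a fitted subspace, and obtain a projector risk in which only part of the error is divided by the squared gap.

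Here no decay of the eigenvalues is prescribed. Suppose that the $d$-th eigenvalue is of order $\mu$ and lies at distance at least $g$ from the others. Put
$$
k=\Big(\frac L\mu\Big)^{\frac1{2\alpha+1}},\qquad \nu=\frac{\sigma^2}{p\mu},\qquad \tau=\frac{\nu(1+\nu)}n,
$$
$$
\delta^2=k\,\tau^{\frac{2\alpha}{2\alpha+1}},\qquad \rho_1^2=\frac{k(1+\nu)^2}{n},\qquad \rho_2^2=\frac{L}{\mu\,p^{2\alpha}},\qquad \rho_3^2=k^2\,\tau^{\frac{8\alpha}{4\alpha+1}} .
$$
We show that the minimax squared $\mathbb L^2$ risk has order
$$
\psi=\min\Big\{1,\ \delta^2+\frac{\mu^2}{g^2}\big(\rho_1^2+\rho_2^2+\rho_3^2\big)\Big\},\tag{1}
$$
with constants free of $n,p,\sigma,L,\mu,g$ and $d$. The one exception is the range $\delta^2>(1+\log k)^{-4}$, where our bounds may differ by a factor of at most $(1+\log k)^4$. We also prove that, in part of the parameter range, no choice of the number of bins makes histogram fPCA optimal, or even consistent.

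Several tools are borrowed. Reduction to a Schur complement is classical, and small gaps in spiked models are studied by Li, Cai, Poor and Chen (2021). We measure perturbations relative to the operator, in the spirit of Jirak and Wahl (2023). The exponent in $\rho_3$ is that of quadratic functionals (Bickel and Ritov, 1988). Higher-order corrections with coupled frequency cut-offs appear in Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). The additional difficulty here is that the functional is a matrix of growing dimension. It must be estimated in operator norm, by an expansion whose order also grows.

**Notations.** The symbol $\|\cdot\|$ denotes the $\mathbb L^2[0,1]$, Euclidean or operator norm, and $\preceq$ the order of self-adjoint operators. The $j$-th largest eigenvalue of $A$ is $\lambda_j(A)$. Since eigenfunctions are defined up to sign, we use $\operatorname{dist}(u,v)=\min(\|u-v\|,\|u+v\|)$. We set $\rho=\rho_1+\rho_2+\rho_3$ and $r=\lceil\alpha\rceil$. Positive constants $c,C$ may change from line to line. They depend only on $\alpha$ and on the constant $C_0$ of Assumption 1.

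## 2 Functional PCA from discrete noisy observations

### 2.1 Setting

For $n\ge1$ and $p\ge2$ we observe
$$
Y_i(t_h)=Z_i(t_h)+\varepsilon_{i,h},\qquad t_h=\frac h{p-1},\qquad i=1,\dots,n,\quad h=0,\dots,p-1 .
$$
The $Z_i$ are independent copies of a centered continuous process $Z$ on $[0,1]$ with finite variances. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of the $Z_i$. We write $\mathbf Y_i$ and $\mathbf Z$ for the vectors of grid values. The covariance operator $\Gamma=E(Z\otimes Z)$ has eigenvalues $\mu_1^*\ge\mu_2^*\ge\cdots$ and orthonormal eigenfunctions $\eta_1^*,\eta_2^*,\dots$. We set $\mu_0^*=\infty$. The target is $\eta_d^*$.

### 2.2 Estimator of the eigenfunction

The estimator uses $\alpha,L,\mu$ and $\sigma$, but not $g$. Dividing the data by $\sqrt\mu$ leaves $k,\nu,\tau$ and $g/\mu$ unchanged. **In this subsection and in all proofs we therefore take $\mu=1$**, so that $L=k^{2\alpha+1}$ and $\sigma^2=p\nu$. Two resolutions play a role, $m_1=k\tau^{-1/(2\alpha+1)}$ and $m_2=k\tau^{-2/(4\alpha+1)}$. They satisfy
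$$
\delta^2=m_1\tau=Lm_1^{-2\alpha},\qquad \rho_3=\sqrt{km_2}\,\tau=Lm_2^{-2\alpha}.\tag{2}
$$

*Reconstruction.* Let $V_j$ be the space of piecewise polynomials of degree less than $r$ on the $2^j$ half-open dyadic intervals, and $\Pi_j$ the orthogonal projection onto $V_j$. Let $\bar j$ be the largest integer with $r2^{\bar j}\le p-1$. Each interval of level $\bar j$ contains at least $r$ grid points. For $y\in\mathbb R^p$, let $Ty\in V_{\bar j}$ interpolate $y$ at the first $r$ grid points of each interval. The reconstructed curves are $T\mathbf Y_i$, and their noise has covariance $N=\sigma^2TT^*$. The operators below act on the finite-dimensional space $V_{\bar j}$.

Let $j_0\ge0$ be the smallest integer with $2^{j_0}\ge m_1$, and put
$$
Q_0=\Pi_{j_0},\qquad Q_i=\Pi_{j_0+i}-\Pi_{j_0+i-1}\quad(i\ge1).
$$
Let $H\ge0$ be the smallest integer with $\delta^22^{-2\alpha H}\le\rho$, and let $J=2+\lceil2\alpha H\rceil$. Form disjoint groups of curves, indexed by $s=0,\dots,J$, of sizes $n_s=\lfloor n/4\rfloor$ for $s\le2$ and $n_s=\lfloor n/(4J)\rfloor$ for $s\ge3$. Let $\widehat\Sigma_s$ be the average of $T\mathbf Y_i\otimes T\mathbf Y_i$ over group $s$.

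*Pilot.* Set
$$
\widetilde\Gamma=Q_0(\widehat\Sigma_0-N)Q_0,\qquad W=(I+\widetilde\Gamma)^{-1/2}.
$$
Let $P$ be the spectral projection of $\widetilde\Gamma$ associated with $[1/2,\infty)$, and $P^\perp=I-P$. For $\lambda\in\mathcal I=[3/4,3]$, let $R_\lambda$ equal $(I+\widetilde\Gamma)(\lambda-\widetilde\Gamma)^{-1}$ on the range of $P^\perp$, and zero on the range of $P$.

*Correction.* For $s\ge1$ put $\widehat\Delta_s=W(\widehat\Sigma_s-N-\widetilde\Gamma)W$. Let $\widehat G(\lambda)$ be the symmetric part of
$$
\sum_{\ell=1}^J\ \sum_{\substack{i_1,\dots,i_{\ell-1}\ge0\\ i_1+\dots+i_{\ell-1}\le H}}
P\,\widehat\Delta_1\,(Q_{i_1}R_\lambda\widehat\Delta_2)\cdots(Q_{i_{\ell-1}}R_\lambda\widehat\Delta_\ell)\,P,\tag{3}
$$
where the term $\ell=1$ is $P\widehat\Delta_1P$. On the range of $P$ define
$$
\widehat F(\lambda)=\widetilde\Gamma+W^{-1}\widehat G(\lambda)W^{-1}.
$$
Let $\widehat\lambda$ be the smallest minimizer of $|\lambda_d(\widehat F(\lambda))-\lambda|$ over $\mathcal I$. The estimator $\widehat\eta_d$ is a unit eigenvector of $\widehat F(\widehat\lambda)$ for its $d$-th largest eigenvalue, chosen by a fixed measurable rule. If some step is undefined, for instance if $\operatorname{rank}P<d$, we set $\widehat\eta_d\equiv1$.

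The matrix $\widehat F(\lambda)$ estimates a Schur complement, which records the effect of the discarded directions on the retained ones.

## 3 Minimax rates for the eigenfunctions

### 3.1 Smoothness and spectral class

For $\alpha,L>0$, let $\mathcal R_\alpha(L)$ be the set of laws of processes as in Section 2.1 that are $r-1$ times differentiable in quadratic mean, with
$$
E\{Z^{(r-1)}(t)-Z^{(r-1)}(s)\}^2\le L|t-s|^{2(\alpha-r+1)},\qquad s,t\in[0,1].
$$
For $\alpha\le1$ this is the class of Belhakem et al. (2025). It differs from the class of Bourarach et al. (2026), which constrains the kernel rather than the process. We also use the sub-Gaussian condition of Belhakem et al., with a fixed constant $C_0\ge1$. Here $\|X\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(E|X|^q)^{1/q}$.

**Assumption 1.** For all $v\in\mathbb R^p$, $\|v^T\mathbf Z\|_{\psi_2}^2\le C_0\,E(v^T\mathbf Z)^2$.

Every centered Gaussian process satisfies this assumption.

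**Definition 1.** For $d\ge1$ and $0<g\le\mu/4$, let $\mathcal P$ be the set of laws $P_Z\in\mathcal R_\alpha(L)$ that satisfy Assumption 1 and
$$
\mu\le\mu_d^*\le2\mu,\qquad \min(\mu_{d-1}^*-\mu_d^*,\ \mu_d^*-\mu_{d+1}^*)\ge g .
$$
The minimax risk is
$$
\mathfrak M=\inf_{\widehat\eta}\sup_{P_Z\in\mathcal P}E\operatorname{dist}^2(\widehat\eta,\eta_d^*),
$$
where the infimum is over all estimators.

No bound is imposed on the kernel, and the other eigenvalues may be multiple. When $k\ge1$, at most $Ck$ eigenvalues are at least $\mu$ (see (12)), so $\mathcal P$ is empty unless $d\le Ck$.

### 3.2 Lower bound

**Theorem 1.** *Let $\alpha>0$. There are $\kappa,c>0$, depending only on $\alpha$, such that $k\ge\kappa d$ implies*
$$
\mathfrak M\ge c\,\psi .
$$
*The bound already holds over the Gaussian laws in $\mathcal P$.*

By the remark after Definition 1, the condition $k\ge\kappa d$ is, up to its constant, the condition for $\mathcal P$ to be nonempty when $k\ge1$. Theorem 1 follows from Propositions 2–5 in Appendix A, one for each term of (1).

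* The term $\rho_1$ comes from rotations inside a cluster of about $k$ eigenvalues, as in spiked covariance models (Cai, Ma and Wu, 2013).
* The term $\rho_2$ comes from a perturbation that vanishes on the grid and couples two nearby eigenvalues.
* The term $\delta$ is the cost of denoising one smooth function. Analogous terms appear in Amini and Wainwright (2012) and Yan and Yao (2026). It is not amplified by the gap.
* The term $\rho_3$ comes from a high-frequency function shared by the components of the cluster. This function is too weak to be recovered, but it changes their inner products and hence rotates the eigenfunction.

### 3.3 General upper bound

**Theorem 2.** *Let $\alpha>0$ and $k\ge1$, and suppose that*
$$
\delta^2\le\max\{\rho,\ (1+\log k)^{-4}\}.\tag{4}
$$
*Then the estimator of Section 2.2 satisfies*
$$
\sup_{P_Z\in\mathcal P}E\operatorname{dist}^2(\widehat\eta_d,\eta_d^*)\le C\psi,
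$$
*where $C$ depends only on $\alpha$ and $C_0$.*

The proof is in Appendix B. If (4) fails, then $\psi\ge(1+\log k)^{-4}$, while the loss never exceeds $2$. This gives our main result.

**Corollary 1.** *If $k\ge\kappa d$, then $c\psi\le\mathfrak M\le C(1+\log k)^4\psi$. If moreover (4) holds, in particular if $\psi<(1+\log k)^{-4}$, then*
$$
c\,\psi\le\mathfrak M\le C\,\psi .
$$

Suppose first that $L,\mu$ and $\sigma$ are fixed. Then $\delta^2\asymp(np)^{-2\alpha/(2\alpha+1)}\le n^{-1}+p^{-2\alpha}$ and $\rho_3^2\lesssim\delta^2$, so
$$
\mathfrak M\asymp\min\{1,\ g^{-2}(n^{-1}+p^{-2\alpha})\}.
$$
This recovers the rate of Belhakem et al. It also shows that the inverse squared gap in their upper bound is necessary in front of both terms.

Suppose next that $L$ and $\mu$ are fixed, $\sigma^2=p\mu$ and $p^{2\alpha}\ge n$. Then
$$
\mathfrak M\asymp\min\Big\{1,\ n^{-\frac{2\alpha}{2\alpha+1}}+g^{-2}\big(n^{-1}+n^{-\frac{8\alpha}{4\alpha+1}}\big)\Big\}.
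$$
The smallest gap that can be resolved has an elbow at $\alpha=1/4$. When $\mu$ is small, $\rho_3$ can dominate for smoother processes too, as the example in the next subsection shows.

### 3.4 Lower bound for histograms

Let $D$ divide $p$, and let $\phi_1,\dots,\phi_D$ be the normalized indicators of $D$ equal bins. The end bins contain $0$ and $1$, so each bin has $p/D$ grid points. The estimator $\widehat\eta^{(D)}$ of Belhakem et al. is the first eigenfunction of the empirical second-moment operator of the curves $\sum_j\tilde y_{i,j}\phi_j$, where $\tilde y_{i,j}=p^{-1}\sum_hY_i(t_h)\phi_j(t_h)$.

**Proposition 1.** *Let $d=1$ and $k\ge\kappa$. For every $D$ dividing $p$,*
$$
\sup_{P_Z\in\mathcal P}E\operatorname{dist}^2(\widehat\eta^{(D)},\eta_1^*)\ge c\min\Big\{1,\ \Big(\frac{\mu\,\delta^{4\alpha+2}}g\Big)^{\frac2{4\alpha+1}}\Big\}.
$$

For example, take $\alpha=L=\sigma=1$ and let $k\to\infty$ through the integers, with $\mu=k^{-3}$, $p=k^3$, $n=\lceil k^{8/5}\rceil$ and $g=\mu k^{-1/4}$. The four terms in (1) have orders $k^{-1/15}$, $k^{-1/10}$, $k^{-5/2}$ and $k^{-3/50}$. The last one dominates and (4) holds for large $k$, so $\mathfrak M\asymp k^{-3/50}\to0$. On the other hand $\mu\delta^6/g\asymp k^{1/20}$. The maximal risk of histogram fPCA therefore stays bounded away from zero, whatever the choice of $D$.

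## 4 Conclusion and perspectives

The rate $n^{-1}+p^{-2\alpha}$ is one regime of the four-term rate (1). Small eigenvalues or strong noise bring in a denoising error. A small gap also makes it necessary to correct for the frequencies that smoothing discards.

Three limitations remain. We do not know whether a logarithmic loss is unavoidable when (4) fails. The upper bound uses sub-Gaussian tails and known $(\alpha,L,\mu,\sigma)$, whereas the bound in expectation of Belhakem et al. needs only fourth moments and no tuning. Finally, (1) is a worst case over all spectra with given $\mu$ and $g$, and a prescribed decay of the eigenvalues may allow faster rates.

## A Proof of Theorem 1 and Proposition 1

Recall that $\mu=1$ and $g\le1/4$. We assume $k\ge\kappa d$ with $\kappa$ large. All the bounds below also hold for randomized estimators.

**Proposition 2.** $\mathfrak M\ge c\min(1,\rho_2^2/g^2)$.

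**Proposition 3.** *If $\rho_2\le1$, then $\mathfrak M\ge c\min(1,\rho_1^2/g^2)$.*

**Proposition 4.** *If $\rho_2\le1$ and $\delta\le1$, then $\mathfrak M\ge c\delta^2$.*

**Proposition 5.** *If $\rho_1,\rho_2,\delta\le1$, then $\mathfrak M\ge c\min(1,\rho_3^2/g^2)$.*

These imply Theorem 1. If $\rho_2>1$ or $\rho_1>1$, Propositions 2 and 3 give $\mathfrak M\ge c$. If $\rho_2\le1<\delta$, decrease $\sigma$ until $\delta=1$. This can only make the problem easier, since noise can be added to the data, and Proposition 4 gives $\mathfrak M\ge c$. In the remaining case all four propositions apply.

### A.1 Preliminary results

*Bump functions.* Fix a $C^\infty$ function $\varphi$ with support in $(0,1)$ and $\|\varphi\|=1$. The functions $\sqrt{2m}\,\varphi(2mt-j+1)$, $1\le j\le2m$, have norm one and disjoint supports. Those with $j\le m$ form the *left family* of size $m$, supported in $[0,1/2]$. The others form the *right family* of size $m$. We identify a vector of coefficients with the corresponding function.

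Each bump has Hölder seminorm of order $\alpha$ at most $Cm^{\alpha+1/2}$, and an increment involves at most two bumps. Hence a combination of one family whose coefficients are centered, possibly dependent, and of variance at most $a$ has its law in
$$
\mathcal R_\alpha(Ca\,m^{2\alpha+1}).\tag{5}
$$

We always use the left family of size $d+k_1$, where $k_1=\lfloor c_1k\rfloor$. Choose $c_1\le1/2$ small, and then $\kappa$ large, so that $k_1\ge\max(d,100)$ and so that left coefficients of variance at most $4$ give a law in $\mathcal R_\alpha(L/4)$. By Minkowski's inequality, we may then add any process with law in $\mathcal R_\alpha(L/4)$ and remain in $\mathcal R_\alpha(L)$.

Let $Z^\circ$ be the combination of the first $d-1$ left bumps with i.i.d. $\mathcal N(0,4)$ coefficients. Call the other left bumps $e_0,\dots,e_{k_1}$. Our hypotheses have the form $Z^\circ+\sum_j\zeta_jf_j$, where the $\zeta_j$ are i.i.d. $\mathcal N(0,1)$ and independent of $Z^\circ$, and the $f_j$ are orthogonal to the first $d-1$ bumps. Suppose that the Gram matrix $(\langle f_i,f_j\rangle)$ has top eigenvalue $\lambda\in[1,2]$, with unit eigenvector $y$, and that its other eigenvalues are at most $\lambda-g$. Then the spectral conditions of Definition 1 hold, and $\eta_d^*=\lambda^{-1/2}\sum_jy_jf_j$.

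*A more informative experiment.* Suppose that $Z$ is a combination, with coefficient vector $x$, of a left and a right family whose sizes are at most $p$. Then $\mathbf Z=\Phi x$, where the columns of $\Phi$ have disjoint supports and squared norms at most $3\|\varphi\|_\infty^2\,p$. With $\nu'=\nu/(3\|\varphi\|_\infty^2)$ we have $\nu'\Phi\Phi^T\preceq\sigma^2I$. The data can therefore be simulated from $n$ independent copies of
$$
x+\mathcal N(0,\nu'I),\tag{6}
$$
by applying $\Phi$ and adding independent Gaussian noise. It is thus enough to bound Kullback–Leibler divergences in (6). If $\rho_2\le1$, then $k\le p$, so the left family has size at most $p$.

*Fano's method.* For $m\ge32$, the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives a set $\Omega_m\subset\{\pm m^{-1/2}\}^m$ of at least $2^{m/8}$ points with pairwise distances at least $1/\sqrt2$. Suppose that each $w\in\Omega_m$ labels a finite set of hypotheses, and that eigenfunctions with different labels are at distance at least $a$ for $\operatorname{dist}$. Let $\mathbb P_w$ be the uniform mixture of the sample laws with label $w$. Fano's inequality shows that, for any law $\mathbb P_*$,
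$$
\max_wKL(\mathbb P_w,\mathbb P_*)\le m/50\quad\Longrightarrow\quad\text{every estimator has maximal risk at least }a^2/8.\tag{7}
$$
Indeed, any test errs with average probability at least $1-(m/50+\log2)/\log|\Omega_m|\ge1/2$.

Finally, for unit vectors $u,u'$ and $a,h>0$, a direct computation gives
$$
KL\big(\mathcal N(0,aI+huu^T),\ \mathcal N(0,aI+hu'u'^T)\big)=\frac{h^2(1-\langle u,u'\rangle^2)}{2a(a+h)}.\tag{8}
$$

### A.2 Proof of Proposition 2

Let $f$ be the bump of the right family of size one, and put $u(t)=f(t)\sin^2(\pi(p-1)t)$. This function vanishes on the grid, satisfies $\|u\|\le1$, and has Hölder seminorm at most $Cp^\alpha$. The number $b=\langle u,f\rangle$ is positive for each $p\ge2$ and tends to $1/2$ as $p\to\infty$, so $c\le b\le1$. With $\theta=c'\min(g,\rho_2)$, consider
$$
Z_\pm=Z^\circ+\sqrt{1+g}\,\zeta_0(e_0\pm\theta u)+\zeta_1f .
$$
The part supported in $[1/2,1]$ has its law in $\mathcal R_\alpha(C(\theta^2p^{2\alpha}+1))$. This set is contained in $\mathcal R_\alpha(L/4)$ for $c'$ small and $\kappa$ large.

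The Gram matrix has diagonal $(1+g',1)$ with $g'\in[g,2g]$, and off-diagonal entry $\pm\sqrt{1+g}\,\theta b$. Its top eigenvalue lies in $[1,2]$ and its gap is at least $g$. Its top eigenvector is $(\cos\gamma,\pm\sin\gamma)$, where $\gamma\in(0,\pi/4)$ and $\tan2\gamma=2\sqrt{1+g}\,\theta b/g'$. The two eigenfunctions therefore satisfy
$$
\langle\eta_\pm,e_0\rangle\ge\tfrac12,\qquad \pm\langle\eta_\pm,f\rangle\ge\frac{\sin\gamma}{\sqrt2}\ge\frac{c\theta}{g}.
$$
Thus $\operatorname{dist}(\eta_+,\eta_-)\ge c\theta/g$. The data have the same law under both hypotheses, so $\mathfrak M\ge\operatorname{dist}^2(\eta_+,\eta_-)/4$. ∎

### A.3 Proof of Proposition 3

View $w\in\Omega_{k_1}$ as a combination of $e_1,\dots,e_{k_1}$. Put $u_w=\sqrt{1-\theta^2}\,e_0+\theta w$, where $\theta^2=c'\min(1,\rho_1^2/g^2)$ and $c'\le1/4$. Add to $Z^\circ$ a Gaussian process with covariance $I+g\,u_w\otimes u_w$ on the span of $e_0,\dots,e_{k_1}$. These laws belong to $\mathcal P$, and their eigenfunctions $u_w$ are at distance at least $\theta/\sqrt2$ from each other.

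By (6) and (8), the divergence from the sample law with $\theta=0$ is at most $ng^2\theta^2/(1+\nu')^2\le Cc'k$. For small $c'$, (7) gives the result. ∎

### A.4 Proof of Proposition 4

This proof and the next use the model
$$
Z=Z^\circ+\sum_{j=0}^{l}\zeta_j\big(\sqrt{a_j}\,e_j+\theta_jv\big),\tag{9}
$$
where $l\le k_1$, $a_j\in[1,2]$, $\theta\in\mathbb R^{l+1}$, and $v\in\{\pm m^{-1/2}\}^m$ is a combination of the right family of size $m\le p$. By (5), the law of $Z$ is in $\mathcal R_\alpha(L)$ if $\|\theta\|^2m^{2\alpha}\le cL$.

In experiment (6), the law of the left coordinates does not depend on $(\theta,v)$. The right coordinates of curve $i$ are $s_iv+\mathcal N(0,\nu'I_m)$, where $s_i=\sum_j\theta_j\zeta_{i,j}$. Given the left coordinates, the $s_i$ are independent with laws $\mathcal N(\bar s_i,\nu'\chi)$. The $\bar s_i$ are i.i.d. centered Gaussian variables, and
$$
\chi=\sum_j\frac{\theta_j^2}{a_j+\nu'},\qquad E\bar s_i^2=\sum_j\frac{a_j\theta_j^2}{a_j+\nu'} .
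$$
With $A=\sum_i\bar s_i^2/\nu'$, this gives
$$
\chi\le\frac{\|\theta\|^2}{1+\nu'},\qquad EA\le\frac{C\|\theta\|^2}\tau,\qquad EA^2\le3(EA)^2 .\tag{10}
$$
Let $\mathbb P_*$ be the sample law for $\theta=0$.

If $m_1>p$, then $\delta\le\rho_2$ by (2), and Proposition 2 suffices. Otherwise take $m=\lceil m_1\rceil$, which is at least $k$ because $\delta\le1$ implies $\tau\le1$. Take $l=0$, $a_0=1$, $\theta_0^2=c'\delta^2$ and $v\in\Omega_m$. By (2), these laws are in $\mathcal P$ for small $c'$. Their eigenfunctions $(e_0+\theta_0v)/\sqrt{1+\theta_0^2}$ are at distance at least $\theta_0/2$ from each other. Conditioning on the left coordinates and using $n/(1+\nu)^2\le1/\tau$, we get
$$
KL(\mathbb P_v,\mathbb P_*)=\tfrac12EA+\tfrac n2\{\chi-\log(1+\chi)\}\le\tfrac12EA+\tfrac14n\chi^2\le\frac{C\theta_0^2}{\tau}=Cc'm_1 .
$$
For small $c'$, (7) gives the result. ∎

### A.5 Proof of Proposition 5

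If $m_2>p$, then $\rho_3\le\rho_2^2\le\rho_2$, and Proposition 2 suffices. Otherwise use (9) with $m=\lceil m_2\rceil$, $l=k_1$, $a_0=1+2g$, $a_j=1$ for $j\ge1$, and
$$
\theta=R\,(1,w),\qquad w\in\Omega_{k_1},\qquad R^2=c'\min(g,\rho_3).
$$
The smoothness constraint holds by (2) for small $c'$. The label $w$ covers all $v\in\{\pm m^{-1/2}\}^m$.

*Separation.* The Gram matrix is $\operatorname{diag}(a_j)+\theta\theta^T$. On the plane spanned by $(1,0)$ and $(0,w)$ it equals
$$
I+\begin{pmatrix}2g+R^2&R^2\\R^2&R^2\end{pmatrix},
$$
and it is the identity on the orthogonal complement. Its top eigenvalue is $\lambda=1+g+R^2+\sqrt{g^2+R^4}\le2$, and its gap is at least $2g$. So all these laws are in $\mathcal P$. The projection of $\eta_d^*$ on the left family is
$$
\lambda^{-1/2}\big(\sqrt{1+2g}\,\cos\gamma\ e_0+\sin\gamma\ w\big),\qquad \tan2\gamma=R^2/g,\quad 0<\gamma<\pi/4,
$$
which does not depend on $v$. Eigenfunctions with different labels are therefore at distance at least $\frac12\sin\gamma\ge R^2/(6g)$.

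*Divergence.* We apply the second-moment method (Ingster and Suslina, 2003) conditionally on the left coordinates. Let $\mathcal L$ be the conditional second moment of $d\mathbb P_w/d\mathbb P_*$ under $\mathbb P_*$. By the chain rule and Jensen's inequality, $KL(\mathbb P_w,\mathbb P_*)\le E\log\mathcal L$.

Let $(v',s')$ be a conditionally independent copy of $(v,s)$, where $s=(s_1,\dots,s_n)$. Then $t=\langle v,v'\rangle$ is an average of $m$ independent signs. Also $\chi\le2R^2\le1/2$. Writing $s_is_i'$ as a difference of squares of independent Gaussian variables, we obtain
$$
\mathcal L=E_{t,s,s'}\,e^{t\langle s,s'\rangle/\nu'}=E_t\Big[(1-\chi^2t^2)^{-n/2}\exp\Big(\frac{At}{1-\chi t}\Big)\Big]\le E_t\exp\{At+(A+n\chi^2)t^2\}.
$$
By (2) and (10), for small $c'$,
$$
n\chi^2\le\frac{Cc'^2\,n\,km_2\tau^2}{(1+\nu)^2}\le Cc'^2m_2\rho_1^2\le\frac m{16}.
$$
We have $Ee^{xt}\le e^{x^2/(2m)}$ for real $x$. Integrating this against a Gaussian law for $x$ gives $Ee^{yt^2}\le(1-2y/m)^{-1/2}$ for $0\le y<m/2$.

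If $A\le m/16$, these two bounds and the Cauchy–Schwarz inequality yield $\log\mathcal L\le1+A^2/m$. If $A>m/16$, the bound $|t|\le1$ yields $\log\mathcal L\le3A\le48A^2/m$. Hence, by (10) and (2),
$$
KL(\mathbb P_w,\mathbb P_*)\le1+\frac{48\,EA^2}{m}\le1+\frac{CR^4}{m_2\tau^2}\le1+Cc'^2k\le\frac{k_1}{50}
$$
for small $c'$. Now (7) gives $\mathfrak M\ge cR^4/g^2$. ∎

### A.6 Proof of Proposition 1

Let $\mathfrak M_D$ be the maximal risk of $\widehat\eta^{(D)}$.

*Bias.* Group the right family of size $2D$ into $D$ consecutive pairs. Each pair is supported in a single bin. In each pair choose a combination of norm $D^{-1/2}$ whose grid values sum to zero. This is possible because it is one linear constraint on two coefficients. Let $v$ be the sum of these combinations, so that $\|v\|=1$.

Use the model of Section A.5 with this $v$, with $w=\pm e_1$, and with $R^2=c'\min(g,LD^{-2\alpha})$. By (5) and the same Gram matrix, both laws are in $\mathcal P$, and their eigenfunctions are at distance at least $R^2/(6g)$. The function $v$ does not contribute to the coefficients $\tilde y_{i,j}$, so $\widehat\eta^{(D)}$ has the same law in both cases. Therefore
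$$
\mathfrak M_D\ge c\min(1,\ L^2D^{-4\alpha}/g^2).
$$
This settles the case $D\le32$.

*Variance.* Let $D\ge33$, and let $Z$ be a random constant with law $\mathcal N(0,1)$. Its law is in $\mathcal P$. The coefficient vectors are i.i.d. $\mathcal N(0,\nu I_D+uu^T)$, where $u$ is the coefficient vector of $\eta_1^*\equiv1$. By rotation invariance, the risk of the top empirical eigenvector in this Gaussian model is the same for every unit vector $u$. Apply (7) to the vectors $u=(\sqrt{1-\theta^2},\theta w)$, $w\in\Omega_{D-1}$, with $\theta^2=c'\min(1,D\tau)$. By (8), the divergence from the sample law with $\theta=0$ is $\theta^2/(2\tau)$. We obtain $\mathfrak M_D\ge c\min(1,D\tau)$.

To conclude, bound a maximum from below by a weighted geometric mean:
$$
\max\Big(D\tau,\ \frac{L^2D^{-4\alpha}}{g^2}\Big)\ge\Big(\frac{L^2\tau^{4\alpha}}{g^2}\Big)^{\frac1{4\alpha+1}}=\Big(\frac{\delta^{4\alpha+2}}g\Big)^{\frac2{4\alpha+1}}.\qquad∎
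$$

## B Proof of Theorem 2

### B.1 Preliminary results

The loss is at most $2$. We may therefore assume $\delta\le c_*$ and $\rho\le c_*g$, where $c_*$ is a small constant chosen last. In particular $p>r$, $\tau\le1$ and $m_1\ge k$. Put
$$
\beta_0=\delta+\rho_1,\qquad \Lambda=H+1,\qquad \omega=\sqrt{\nu/(1+\nu)} .
$$
Then $J\le C\Lambda$, and we claim that
$$
\beta_0\Lambda^2\le C,\qquad \beta_0^2\,2^{-2\alpha H}+\rho_1\omega\beta_0\,2^{H/2}\le C\rho .\tag{11}
$$
The definition of $H$ gives $\beta_0^22^{-2\alpha H}\le4\rho$, and the rest is clear if $H=0$.

Let $H\ge1$. Then $\rho<\delta^2$, so $\beta_0\le2\delta$, and (4) gives $\delta(1+\log k)^2\le1$. The minimality of $H$ and (2) give $2^{H-1}\le(\delta^2/\rho_3)^{1/(2\alpha)}=m_2/m_1$. Hence
$$
\Lambda\le C\{1+\log(1/\tau)\}\le C\{1+\log k+\log(1/\delta)\},
$$
which proves the first bound. The second follows from $\rho_1\omega\,\delta\,2^{H/2}\le\sqrt{k\tau}\sqrt{m_1\tau}\sqrt{2m_2/m_1}=\sqrt2\rho_3$.

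By (11), $\beta_0\Lambda^{3/2}\le C\beta_0^{1/4}$ and $kJ/n\le C\beta_0^{3/2}$. Both quantities are as small as we wish when $c_*$ is small.

**Lemma 1.** *Let $A\succeq0$ and $A'$ be symmetric matrices, or compact positive operators, with $\pm(A'-A)\preceq t(I+A)$ and $t\le1/2$. Then $|\lambda_j(A')-\lambda_j(A)|\le t(1+\lambda_j(A))$ for all $j$. Suppose also that $\lambda_d(A)\le3$ is simple and at distance at least $h\in(0,1]$ from the rest of the spectrum. Then $d$-th unit eigenvectors $u,u'$ of $A,A'$ satisfy $\operatorname{dist}(u,u')\le Ct/h$.*

*Proof.* The first claim follows from the min–max principle. Put $B=(I+A)^{-1}$, $b=(1+\lambda_d(A))^{-1}$, and define $B',b'$ likewise. Since $(1+t)^{-1}B\preceq B'\preceq(1-t)^{-1}B$, we have $\|B-B'\|\le2t$. Similarly $|b-b'|\le2t$, and so $\|(B-b)u'\|\le4t$. The rest of the spectrum of $B$ is at distance at least $h/20$ from $b$. The component of $u'$ orthogonal to $u$ thus has norm at most $80t/h$. ∎

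Let $\bar\Gamma$ be the covariance of $T\mathbf Z$, and $\Sigma=\bar\Gamma+N$ that of $T\mathbf Y_1$. The next lemma is a rectangular version of the effective-rank bound of Koltchinskii and Lounici (2017). It has a short proof in the range that we need.

**Lemma 2.** *Let $A,B$ be deterministic operators and $1\le b\le n_s$ an integer. Put $\Theta(A)=\|A^*\Sigma A\|+\operatorname{tr}(A^*\Sigma A)/b$. Then*
$$
\big(E\|A^*(\widehat\Sigma_s-\Sigma)B\|^8\big)^{1/4}\le C\,\frac b{n_s}\,\Theta(A)\,\Theta(B).
$$
*If $\operatorname{rank}B\le b$, then $\Theta(B)\le2\|B^*\Sigma B\|$.*

*Proof.* Split the ordered eigenvectors of $A^*\Sigma A$ into consecutive groups of $b$, the last one possibly smaller. Let $U_i$ project on group $i$, and let $u_i$ be the largest eigenvalue in that group. Since $u_{i+1}$ is at most the mean eigenvalue of group $i$, we have $\sum_iu_i\le\Theta(A)$. Define $U_j'$ and $u_j'$ from $B$ in the same way.

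By Assumption 1, $\|\langle T\mathbf Y_1,f\rangle\|_{\psi_2}^2\le C\langle\Sigma f,f\rangle$ for all $f$. For unit vectors $x,y$ in the ranges of $U_i,U_j'$, the product $\langle T\mathbf Y_1,Ax\rangle\langle T\mathbf Y_1,By\rangle$ therefore has sub-exponential norm at most $C(u_iu_j')^{1/2}$. By Bernstein's inequality (Vershynin, 2018, Section 2.8), its empirical mean deviates from its expectation by more than $C(u_iu_j')^{1/2}(\sqrt{z/n_s}+z/n_s)$ with probability at most $2e^{-z}$. A union bound over two $1/4$-nets of size at most $9^b$, followed by integration of the tail, gives
$$
\big(E\|U_iA^*(\widehat\Sigma_s-\Sigma)BU_j'\|^8\big)^{1/4}\le Cu_iu_j'\,b/n_s .
$$
The squared norm of a block matrix is at most the sum of the squared norms of its blocks. Minkowski's inequality in $L^4$ gives the bound. The last claim is immediate. ∎

### B.2 Discretization and pilot estimator

On each interval of level $\bar j$, the Lagrange polynomials defining $T$ are bounded by $(2r)^{r-1}$. Hence $\|T\|^2\le C/p$ and $N\preceq C\nu I$.

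By Taylor's formula in quadratic mean, on an interval of length $h$ the process $Z$ is within root mean square distance $\sqrt Lh^\alpha$, at every point, of a random polynomial of degree less than $r$. Since $T$ and $\Pi_j$ reproduce such polynomials,
$$
E\|Z-\Pi_jZ\|^2\le L2^{-2\alpha j},\qquad E\|Z-T\mathbf Z\|^2\le C\rho_2^2 .
$$
It follows that $\operatorname{tr}\{(I-\Pi_j)\bar\Gamma\}\le CL2^{-2\alpha j}$ for $j<\bar j$. This trace is zero for $j\ge\bar j$.

Let $\Gamma_0=Q_0\bar\Gamma Q_0$, whose eigenvalues are at most those of $\bar\Gamma$. The operator $\bar\Gamma(I+\bar\Gamma)^{-1}$ is bounded by both $I$ and $\bar\Gamma$. Taking $j$ with $k\le2^j<2k$, we get
$$
\operatorname{tr}\{\Gamma_0(I+\Gamma_0)^{-1}\}\le\operatorname{tr}\{\bar\Gamma(I+\bar\Gamma)^{-1}\}\le r2^j+CL2^{-2\alpha j}\le Ck.\tag{12}
$$
The same bound holds for $\Gamma$. By (2) we also have
$$
\operatorname{tr}(Q_i\bar\Gamma Q_i)\le C\delta^22^{-2\alpha i}\quad(i\ge1),\qquad \operatorname{rank}Q_i\le Cm_12^i\quad(i\ge0).\tag{13}
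$$

For $f\in\mathbb L^2$, Minkowski's inequality gives $|\langle\bar\Gamma f,f\rangle^{1/2}-\langle\Gamma f,f\rangle^{1/2}|\le C\rho_2\|f\|$. Thus $\pm(\bar\Gamma-\Gamma)\preceq C\rho_2(I+\Gamma)$. Let $(\bar\mu,\bar\eta)$ be the $d$-th eigenpair of $\bar\Gamma$. By Lemma 1 and $\rho_2\le c_*g$, the eigenvalue $\bar\mu$ lies in $[7/8,17/8]$ and is at distance at least $g/2$ from the other eigenvalues. Moreover,
$$
\operatorname{dist}(\bar\eta,\eta_d^*)\le C\rho_2/g.\tag{14}
$$

The relative error of the pilot is
$$
\xi=\|(I+\Gamma_0)^{-1/2}(\widetilde\Gamma-\Gamma_0)(I+\Gamma_0)^{-1/2}\| .
$$
Apply Lemma 2 with $A=B=Q_0(I+\Gamma_0)^{-1/2}$ and $b=\lceil(k+\nu m_1)/(1+\nu)\rceil$. By (12) and (13), $\Theta(A)\le C(1+\nu)$. Also $b(1+\nu)^2/n\le C\beta_0^2$, which in particular ensures $b\le n_0$. Hence $E\xi^8\le C\beta_0^8$.

Let $\mathcal A=\{\xi\le c_0\Lambda^{-3/2}\}$, where $c_0\le1/5$ is a small constant, and put $\beta=\xi+\beta_0$. By Markov's inequality and (11),
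$$
\mathbb P(\mathcal A^c)\le Cc_0^{-8}\beta_0^8\Lambda^{12}\le Cc_0^{-8}\beta_0^2,\qquad E\beta^4\le C\beta_0^4 .\tag{15}
$$
Given $c_0$, we take $c_*$ so small that $\beta\Lambda^{3/2}\le2c_0$ on $\mathcal A$.

From now on we work on $\mathcal A$ and condition on group $0$. We write $E_0$ for the conditional expectation. The constants in the conditional bounds do not depend on $c_0$, and we take $c_0$ small in terms of them.

### B.3 The Schur complement

On $\mathcal A$ we have $\frac45(I+\Gamma_0)\preceq I+\widetilde\Gamma\preceq\frac65(I+\Gamma_0)$. So $W$ is well defined and $\|W\|^2\le5/4$. Also, $\lambda_j(\widetilde\Gamma)\ge1/2$ implies $\lambda_j(\Gamma_0)\ge1/4$. By (12), $\operatorname{rank}P\le b$ for a deterministic integer $b$ with $k\le b\le Ck$. We use this $b$ in Lemma 2 from now on. It is at most every $n_s$, because $kJ/n$ is small.

The range of $P$ is contained in that of $Q_0$. The operators $W$, $R_\lambda$ and $\partial_\lambda R_\lambda$ commute with every $Q_i$. For $i\ge1$ they are scalar on the range of $Q_i$, and $WQ_i=Q_i$. For $\lambda\in\mathcal I$ we have $0\preceq R_\lambda\preceq6I$ and $\|\partial_\lambda R_\lambda\|\le24$.

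Put $S=W\Sigma W$ and $\Delta=W(\bar\Gamma-\widetilde\Gamma)W$. From $\|W\Gamma_0W\|\le5/4$ and (13) we get $\|W\bar\Gamma^{1/2}\|\le C$. Together with (12), this gives
$$
\|S\|\le C(1+\nu),\qquad \operatorname{tr}(Q_0S)\le C(k+\nu m_1).\tag{16}
$$
Next, $\|Q_0\Delta Q_0\|\le2\xi$. Every other block of $\Delta$ equals $(Q_iW\bar\Gamma^{1/2})(\bar\Gamma^{1/2}WQ_j)$. So (13) yields
$$
\|Q_i\Delta Q_j\|\le C\beta\,2^{-\alpha(i+j)}\quad(i,j\ge0),\qquad \|\Delta\|\le C\beta\le1/12 .\tag{17}
$$

On the range of $P^\perp$, for $\lambda\in\mathcal I$,
$$
\lambda-P^\perp\bar\Gamma P^\perp=W^{-1}(R_\lambda^{-1}-P^\perp\Delta P^\perp)W^{-1}\succ0 .
$$
We may therefore define, on the range of $P$,
$$
F(\lambda)=P\bar\Gamma P+P\bar\Gamma P^\perp(\lambda-P^\perp\bar\Gamma P^\perp)^{-1}P^\perp\bar\Gamma P .
$$
This matrix is positive semidefinite and nonincreasing in $\lambda$. Since $P\widetilde\Gamma P^\perp=0$, a Neumann expansion gives
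$$
F(\lambda)=\widetilde\Gamma+W^{-1}G(\lambda)W^{-1},\qquad G(\lambda)=\sum_{\ell\ge1}P\Delta(R_\lambda\Delta)^{\ell-1}P .\tag{18}
$$
For small $c_0$, we have $\|G(\lambda)\|\le1/2$ and $\|\partial_\lambda G(\lambda)\|\le1$ on $\mathcal I$.

**Proposition 6.** *Let $e=\sup_{\lambda\in\mathcal I}\|\widehat G(\lambda)-G(\lambda)\|$. On $\mathcal A$, $\operatorname{rank}P\ge d$ and*
$$
\operatorname{dist}(\widehat\eta_d,\bar\eta)\le C(\beta+e/g).
$$

*Proof.* By block elimination, $\bar\Gamma-\lambda$ is congruent to the direct sum of $F(\lambda)-\lambda$ and a negative definite matrix. Hence $\bar\Gamma-\lambda$ and $F(\lambda)-\lambda$ have the same numbers of positive and of zero eigenvalues. At $\lambda=\bar\mu$ this shows that $\operatorname{rank}P\ge d$ and $\lambda_d(F(\bar\mu))=\bar\mu$. The same elimination shows that $P\bar\eta$ is a corresponding eigenvector.

At $\lambda=\bar\mu\pm g/4\in\mathcal I$, the same count and the monotonicity of $F$ give
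$$
\lambda_{d-1}(F(\bar\mu))\ge\lambda_{d-1}(F(\bar\mu+\tfrac g4))>\bar\mu+\tfrac g4,\qquad
\lambda_{d+1}(F(\bar\mu))\le\lambda_{d+1}(F(\bar\mu-\tfrac g4))\le\bar\mu-\tfrac g4,
$$
whenever these eigenvalues exist. So $F(\bar\mu)$ has a gap of at least $g/4$ at index $d$.

From $I+\bar\Gamma=W^{-1}(I+\Delta)W^{-1}$ we get $\|W^{-1}\bar\eta\|^2\le2(1+\bar\mu)$. The eigenvalue equation gives $(\bar\mu-\widetilde\Gamma)P^\perp\bar\eta=P^\perp W^{-1}\Delta W^{-1}\bar\eta$. Since $\widetilde\Gamma\preceq\frac12I$ on the range of $P^\perp$, we obtain $\|P^\perp\bar\eta\|\le C\beta$.

It remains to show that $\widehat\eta_d$ is within $Ce/g$ of $P\bar\eta/\|P\bar\eta\|$. We may assume $e\le1/164$. By (18), $W^{-2}\preceq2(I+F(\lambda))\preceq3W^{-2}$ on the range of $P$. Put $f(\lambda)=\lambda_d(F(\lambda))$ and $\widehat f(\lambda)=\lambda_d(\widehat F(\lambda))$. Then $1+f\le3(1+\bar\mu)\le10$, and Lemma 1 with $t=2e$ gives $|\widehat f-f|\le20e$ on $\mathcal I$. As $f$ is nonincreasing and $f(\bar\mu)=\bar\mu$,
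$$
|\widehat\lambda-\bar\mu|\le|f(\widehat\lambda)-\widehat\lambda|\le|\widehat f(\widehat\lambda)-\widehat\lambda|+20e\le|\widehat f(\bar\mu)-\bar\mu|+20e\le40e .
$$
Thus $\|\widehat G(\widehat\lambda)-G(\bar\mu)\|\le41e$. Lemma 1, applied to $F(\bar\mu)$ and $\widehat F(\widehat\lambda)$ with $t=82e$ and $h=g/4$, concludes the proof. ∎

### B.4 Error of the higher-order correction

**Proposition 7.** *On $\mathcal A$,*
$$
(E_0e^2)^{1/2}\le C\big(\rho_1+\rho_1\omega\beta\,2^{H/2}+\beta^22^{-2\alpha H}\big).
$$

*Proof.* Let $G_1(\lambda)$ be the sum (3), and $G_2(\lambda)$ the same sum with every $\widehat\Delta_s$ replaced by $\Delta$. Since $G$ is symmetric,
$$
e\le\sup_{\mathcal I}\|G_1-G_2\|+\sup_{\mathcal I}\|G_2-G\|.
$$
For a tuple $\mathbf i=(i_1,\dots,i_{\ell-1})$, write $|\mathbf i|$ for the sum of its entries.

*Step 1: truncation.* Insert $I=\sum_iQ_i$ between the factors in (18). Each index then occurs in two adjacent blocks of $\Delta$. By (17), the term $(\ell,\mathbf i)$ has norm at most $(C\beta)^\ell2^{-2\alpha|\mathbf i|}$. For $\ell\ge2$, sum first over the last index and use $(\sum_ui_u-H)_+\ge\sum_u(i_u-H)_+$ for the others. This gives
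$$
\sum_{|\mathbf i|>H}2^{-2\alpha|\mathbf i|}\le C\,2^{-2\alpha H}\Big(\sum_{i\ge0}2^{-2\alpha(i-H)_+}\Big)^{\ell-2}\le C\,2^{-2\alpha H}(C\Lambda)^{\ell-2}.
$$
The orders $\ell>J$ contribute at most $\sum_{\ell>J}(C\beta)^\ell\le C\beta^22^{-J}$. Since $\beta\Lambda$ is small and $J\ge2\alpha H$,
$$
\sup_{\mathcal I}\|G_2-G\|\le C\beta^22^{-2\alpha H}.\tag{19}
$$

*Step 2: one factor.* We use a weighted norm, which keeps track of the small variance of the high frequencies when $\nu<1$. Put
$$
M_0=Q_0,\qquad M_j=\omega^2Q_j+\delta^{-2}Q_j\bar\Gamma Q_j\quad(j\ge1).
$$
For an operator $B$ whose range is contained in that of some $Q_j$, let $[B]=\|M_j^{1/2}B\|$. Let $R$ stand for $R_\lambda$ or $\partial_\lambda R_\lambda$. Then
$$
[B]\le C\|B\|,\qquad[RB]\le C[B],\qquad\|B^*SB\|\le C(1+\nu)[B]^2,\qquad\|\Delta B\|\le C\beta[B].\tag{20}
$$
For $j=0$ we have $[B]=\|B\|$, and these bounds follow from (16) and (17). For $j\ge1$, the first follows from (13), and the second holds because $R$ is scalar on the range of $Q_j$. The third follows from $Q_jSQ_j\preceq Q_j\bar\Gamma Q_j+C\nu Q_j$ and $\nu=(1+\nu)\omega^2$. For the fourth, $\Delta B=W\bar\Gamma B$ and $\|\bar\Gamma^{1/2}B\|\le\delta[B]$.

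By (13) and (16), for every $i\ge0$,
$$
b\,\|M_i^{1/2}SM_i^{1/2}\|+\operatorname{tr}(M_iS)\le C\{k(1+\nu)+\nu m_1w_i^2\},\qquad w_i=\max(1,\omega2^{i/2}).\tag{21}
$$

Put $\mathcal E_s=\widehat\Delta_s-\Delta=W(\widehat\Sigma_s-\Sigma)W$. Let $U$ and $B$ be fixed operators of rank at most $b$, with $B$ as above. Lemma 2, with (16), (20) and (21), gives
$$
E_0\|U\mathcal E_sB\|^2\le C\frac n{n_s}\rho_1^2\,\|U\|^2[B]^2,\qquad
E_0[Q_i\mathcal E_sB]^2\le C\frac n{n_s}(\rho_1^2+\delta^2w_i^2)\,[B]^2.\tag{22}
$$
Here we used $(1+\nu)\nu m_1/n=\delta^2$. Combining the second bound with (20), we get
$$
E_0[Q_iR\widehat\Delta_sB]^2\le C\frac n{n_s}\beta^2w_i^2\,[B]^2.\tag{23}
$$

*Step 3: products.* Fix $\lambda$ and a term $(\ell,\mathbf i)$ of (3). By telescoping, its contribution to $G_1-G_2$ is $\sum_{s=1}^\ell U_s\mathcal E_sB_s$, where $U_1=B_\ell=P$ and otherwise
$$
U_s=P(\Delta Q_{i_1}R_\lambda)\cdots(\Delta Q_{i_{s-1}}R_\lambda),\qquad
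B_s=(Q_{i_s}R_\lambda\widehat\Delta_{s+1})\cdots(Q_{i_{\ell-1}}R_\lambda\widehat\Delta_\ell)P .
$$
All these operators have rank at most $b$. Given group $0$, the operator $U_s$ is deterministic, with $\|U_s\|\le(C\beta)^{s-1}$. The operator $B_s$ depends only on groups $s+1,\dots,\ell$, so it is independent of $\mathcal E_s$.

Apply the first bound in (22), and then (23) repeatedly, conditioning each time on the later groups. We have $w_iw_j\le w_{i+j}$ because $\omega\le1$. Also $n/n_s\le C$ for $s\le2$, and $n/n_s\le C\Lambda$ for $s\ge3$. The contribution of $(\ell,\mathbf i)$ therefore has conditional root mean square norm at most
$$
C^\ell\,\Lambda^{(\ell-2)_+/2}\,\rho_1\,\beta^{\ell-1}\,w_{|\mathbf i|}.
$$
For $\ell\ge2$, at most $\Lambda^{\ell-2}$ tuples have a given sum $h\le H$, and $\sum_{h\le H}w_h\le\Lambda+C\omega2^{H/2}$. Hence
$$
\begin{aligned}
\big(E_0\|G_1(\lambda)-G_2(\lambda)\|^2\big)^{1/2}
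&\le C\rho_1+C\rho_1\beta\,(\Lambda+\omega2^{H/2})\sum_{\ell\ge2}(C\beta\Lambda^{3/2})^{\ell-2}\\
&\le C\big(\rho_1+\rho_1\omega\beta\,2^{H/2}\big),
\end{aligned}\tag{24}
$$
because $\beta\Lambda^{3/2}\le2c_0$ is small.

*Step 4: uniformity in $\lambda$.* The derivative of a product of order $\ell$ is a sum of $\ell-1$ products, in each of which one $R_\lambda$ is replaced by $\partial_\lambda R_\lambda$. Steps 2 and 3 apply to these products, so (24) also holds for $\partial_\lambda(G_1-G_2)$. Now use
$$
\sup_{\mathcal I}\|G_1-G_2\|\le\|(G_1-G_2)(1)\|+\int_{\mathcal I}\|\partial_\lambda(G_1-G_2)(\lambda)\|\,d\lambda,
$$
together with Minkowski's inequality and (19). ∎

### B.5 End of the proof of Theorem 2

Fix $c_0$ as required above, and then $c_*$. Proposition 7, (15) and (11) give $E(e^2\mathbf 1_{\mathcal A})\le C\rho^2$. By Proposition 6, (14) and (15),
$$
E\operatorname{dist}^2(\widehat\eta_d,\eta_d^*)\le C\Big(E\beta^2+\frac{E(e^2\mathbf 1_{\mathcal A})+\rho_2^2}{g^2}\Big)+2\,\mathbb P(\mathcal A^c)\le C\Big(\delta^2+\frac{\rho_1^2+\rho_2^2+\rho_3^2}{g^2}\Big),
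$$
uniformly over $P_Z\in\mathcal P$. Since the loss is at most $2$, Theorem 2 follows. ∎
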